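# CHANGE FACTORS IN STATE-SPACE MODELS: UNIVERSALITY, CAPACITY AND IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-stationary state-space models let a few hidden change factors modulate the latent causal mechanisms, and the small number of these factors is expected to keep the model identifiable. We ask whether this number is a property of the data at all. For infinitely differentiable models it is not: every smooth state-space model with positive densities on a torus is reproduced exactly by one smooth scalar change factor, in any latent coordinates and with no causal edges. Dimension can in fact be traded for smoothness at a fixed rate, so the meaningful quantity is the *capacity* $\sigma d$ of $d$ factors with Gevrey order $\sigma$. For a generic analytic model with $n$ latent variables and $d\le n-2$ factors, we determine what every capacity allows. Below $d$, no model fits the data. From $d$ up to $d+1$, every model that fits recovers the latent variables. From $d+1$ on, entangled models fit exactly. With the correct number of factors, identifiability therefore holds precisely for Gevrey orders below $1+1/d$.

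## 1 INTRODUCTION

State-space models are a basic tool for forecasting, and their dynamics often drift over time. The Non-stationary Non-Parametric State-Space Model (N-NPSSM) of [1] describes this drift by a second hidden process:

$$\underbrace{\mathbf x_t=g_1(g_2(\mathbf z_t)+\eta_t)}_{\text{Emission}},\qquad \underbrace{z_{it}=f_i(\mathrm{Pa}(z_{it}),\mathbf c_t,\epsilon_{it})}_{\text{Latent transition}},\qquad \underbrace{\mathbf c_t=f_c(\mathbf c_{t-1},\zeta_t)}_{\text{Change factors}}.\tag{1}$$

The noise terms are independent, and the parents of $z_{it}$ are coordinates of $\mathbf z_{t-1}$. The only structural restriction on $\mathbf c_t$ is its low dimension, motivated by the minimal change principle. On the basis of simulations, [1] suggests that (1) is identifiable and leaves the proof open.

However, a prior question has been passed over: **how many change factors does a time series have?** A Borel encoding packs any number of factors into one, but it destroys smoothness. Since no smooth curve fills a square, one would expect smooth mechanisms to make the count meaningful.

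In this work, we show that this expectation is false, and we find the quantity that replaces the count. Our contributions are as follows:

- One $C^\infty$ change factor reproduces every smooth state-space model exactly (Theorem 1). Hence no condition on the true model makes (1) identifiable among smooth models.
- Change factors can be compressed, without altering the law of the data, while the product of their number and their Gevrey order stays fixed (Theorem 2).
- This exchange rate is optimal, and the same product gives a sharp threshold for identifying the latent variables (Theorem 3). The positive part requires no injective operators and no variability condition on the fitted model.

## 2 PROBLEM FORMULATION

### 2.1 MODELS AND REPRESENTATIONS

We work on tori, where smoothness cannot be gained by spreading the states over an unbounded set. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and densities refer to the uniform probability measure.

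For a function $F$ on a torus, let $F_k$ be its Fourier coefficients and put $\tau_F(N)=\sum_{|k|\ge N}|F_k|$, where $|k|$ is the maximum norm. A sequence is *$\sigma$-small*, for $1\le\sigma<\infty$, if it is $O(e^{-\gamma N^{1/\sigma}})$ for some $\gamma>0$. It is *$\infty$-small* if it is $O(N^{-r})$ for every $r$. We write $F\in G^\sigma$ if $\tau_F$ is $\sigma$-small. These are the Gevrey classes. They increase from the analytic functions $G^1$ to $G^\infty=C^\infty$, and each is closed under products and partial integration.

**Definition 1** (Model). *A model of type $(d,\sigma)$ consists of a transition density $Q(c,c')$ on $\mathbb T^d$ and conditional densities $p_i(z_i'\mid z,c)$ on $\mathbb T$, for $i=1,\dots,n$ and $z\in\mathbb T^n$. All are strictly positive and belong to $G^\sigma$ jointly in their arguments. The model generates the unique stationary process with*

$$\mathbf c_t\sim Q(\mathbf c_{t-1},\cdot),\qquad \mathbf z_t\sim\prod_{i=1}^n p_i(\cdot\mid \mathbf z_{t-1},\mathbf c_t).$$

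*It respects a graph if each $p_i$ depends on $z$ only through the parents of $i$. Its capacity is $\sigma d$.*

Conditional quantile functions turn such a model into the structural form (1).

**Definition 2** (Representation). *A representation of $(\mathbf z_t)$ is a $C^1$ diffeomorphism $h$ of $\mathbb T^n$ together with a model whose latent process $(\hat{\mathbf z}_t)$ has the law of $(h(\mathbf z_t))$. It is component-wise if $h$ is a permutation composed with maps of single coordinates, and entangled otherwise.*

Every representation reproduces the law of the observations: keep $g_1$ and $\eta_t$, and replace $g_2$ by $g_2\circ h^{-1}$. Our negative results therefore hold for any emission.

Conversely, suppose that two models with the same observed law share an invertible $g_1$ and an i.i.d. measurement noise whose characteristic function is nonzero almost everywhere. Zero noise is allowed. Suppose also that $g_2,\hat g_2$ are $C^1$ embeddings. Dividing characteristic functions shows that $(g_2(\mathbf z_t))$ and $(\hat g_2(\hat{\mathbf z}_t))$ have the same law, so $h=\hat g_2^{-1}\circ g_2$ gives a representation. Our positive results apply in this setting.

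### 2.2 UNIVERSALITY OF ONE CHANGE FACTOR

**Theorem 1** (Universality). *Let $(\mathbf z_t,\mathbf w_t)$ be a stationary Markov chain on $\mathbb T^n\times\mathbb T^k$, $k\ge0$, with a positive $C^\infty$ transition density. For every $C^\infty$ diffeomorphism $h$ of $\mathbb T^n$, the process $(h(\mathbf z_t))$ is generated by a model of type $(1,\infty)$ that respects the empty graph.*

The chain may have instantaneous effects, any number of hidden variables, and feedback from $\mathbf z$ to $\mathbf w$. A single smooth Markov process on the circle accounts for all of them. In particular, a smooth hidden Markov model of this kind always has a smooth realization with a one-dimensional state. The theorem rests on the following exchange rule.

**Theorem 2** (Compression). *Let $1\le\hat d\le d$ and $1\le\sigma\le\infty$. For every model of type $(d,\sigma)$ there is a model of type $(\hat d,\sigma d/\hat d)$ that respects the same graph and generates the same law of $(\mathbf z_t)$.*

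### 2.3 CAPACITY AND IDENTIFIABILITY

Fix $n$, $d$, a graph and $\varrho>0$. Let $\mathcal A$ be the set of models with $d$ factors that respect the graph and whose densities have finite norm $\sum_k|F_k|e^{\varrho|k|}$. Every analytic model lies in such a set. It is an open subset of a closed affine subspace of a Banach space, and hence a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 3** (Identifiability threshold). *Let $1\le d\le n-2$, and suppose that at least $d$ variables have a child in the graph, where self-loops count. A generic model in $\mathcal A$ has the following properties, simultaneously for all $\hat d\ge1$ and $\hat\sigma\in[1,\infty]$.*

1. *If $\hat\sigma\hat d<d$, it has no representation of type $(\hat d,\hat\sigma)$.*
2. *If $d\le\hat\sigma\hat d<d+1$, it has representations of this type, and all are component-wise.*
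3. *If $\hat\sigma\hat d\ge d+1$, it has an entangled representation of this type.*

*Part 3 holds for every analytic model with $n\ge2$, whatever its graph and number of factors.*

The fitted model may use any graph. For generic analytic data, the number of change factors is thus the least capacity of a representation, and every representation of least capacity recovers the latent variables.

For models without change factors, identifiability follows from a variability condition ([2]; Condition 3 of Theorem 1 in [1]). Its analogue for (1) reads:

**(V)** For every $(z',c)$, the $2n$ functions $z\mapsto\nabla_z\partial_{z_k'}\log p_k$ and $z\mapsto\nabla_z\partial^2_{z_k'}\log p_k$ are linearly independent.

Imposing (V) on the fitted model does not remove the counterexamples.

**Proposition 1.** *The models constructed in Theorems 1, 2 and 3(3) can be chosen to satisfy (V), provided that the first variable is allowed as a parent of every variable.*

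All proofs are in the Appendix.

## 3 CONSEQUENCES FOR ESTIMATION AND FORECASTING

**Estimation** Limiting the width of $\mathbf c_t$ does not by itself constrain a flexible estimator. The width must be limited together with the regularity of the model. For the dimensions $n=8$ and $d=4$ used in [1], Theorem 3 places the threshold at $\hat\sigma=5/4$. A single factor suffices to fit such data when $\hat\sigma\ge4$, and it can entangle them when $\hat\sigma\ge5$.

**Forecasting** All representations have the same likelihood and the same predictive distributions at every horizon. Above the threshold, no score computed from these can favor the true latent variables.

**Euclidean models** The counterexamples also exist on $\mathbb R^n$. The entangling map

$$h(z)=\big(z_1+\tfrac12\sin z_1\sin z_2,\ z_2,\dots,z_n\big)\tag{2}$$

preserves each set $\{z_i=\pi\}$. Removing these null sets and applying $\tan(\cdot/2)$ to all coordinates gives equivalent smooth models on Euclidean spaces.

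## 4 RELATED WORK

**Identifiability with Hidden Changes** Temporal latent variables are identifiable when the mechanisms are fixed or the domain is observed [2], and under finitely many hidden regimes [3, 4]. Fan et al. [5] treat continuous mixtures of finitely many mechanisms learned from labeled domains.

The closest results for continuous hidden processes use the operator method of Hu and Schennach [6] and Hu and Shum [7], which Li et al. [8] apply to hierarchical latent dynamics. That method relies on injective conditional-expectation operators. Theorem 1 shows that, among smooth models, some restriction on the *fitted* model is unavoidable. Theorem 3 finds the exact restriction on the Gevrey scale.

**Non-Identifiability** Nonlinear independent component analysis is not identifiable without further structure [9]. Cui and Xu [10] show that an unspecified latent distribution can leave parameters, and even the latent dimension, ambiguous. Representing dependent variables as independent given a shared variable goes back to Wyner [11]; see [12] for exact representations of continuous laws. We know of no earlier result that preserves the law of a whole process with a smooth scalar Markov factor, or that determines the smoothness this costs.

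**Dimension and Smoothness** Theorem 1 is a stochastic relative of Kolmogorov's superposition theorem [13], although here all functions are smooth. The idea of comparing dimension with smoothness comes from the work of Vitushkin and of Kolmogorov and Tikhomirov [14].

Our proofs borrow several classical devices. Lemma 1 is a positivity-preserving form of convolution factorization [15]. Lemma 2 uses the non-resonant frequencies of Riesz products [16], and the construction starts from Kronecker's substitution. The lower bound uses the rank of a flattened probability tensor, as is usual for latent class models [17].

## 5 CONCLUSION AND FUTURE WORK

The number of change factors places no restriction on a smooth state-space model. Capacity does, and it marks exactly where generic analytic models stop being identifiable.

Our results concern population laws with one lag. The positive part is generic in the sense of Baire, and we do not prove an almost-sure version. It identifies the latent variables and the number of factors, but not the factors themselves or the graph. Identifiability for $d\ge n-1$ and finite-sample guarantees remain open.

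# APPENDIX

## A1 PRELIMINARIES

### A1.1 NOTATIONS

We write $\|\cdot\|$ for the supremum norm. *Polynomial* means trigonometric polynomial, and its *degree* is the largest $|k|$ in its spectrum. The operator $\Pi_N$ truncates a Fourier series to $|k|\le N$. It is convolution with the Dirichlet kernel $D_N(u)=\sum_{|k|\le N}e^{\mathrm ik\cdot u}$, taken in the dimension of $u$.

A $\sigma$-small sequence stays $\sigma$-small when it is raised to a positive power, multiplied by a power of $N$, or replaced by its tail sums.

### A1.2 POSITIVE DECONVOLUTION

**Lemma 1.** *Let $F(x,y)$ be a positive function in $G^\sigma$, with $x\in\mathbb T^r$. There are a positive even probability density $\chi\in G^\sigma$ on $\mathbb T$ and a positive $F^\sharp\in G^\sigma$ such that*

$$F(x,y)=\int F^\sharp(v,y)\,\chi(x-v)\,dv,\qquad\text{where }\chi(x):=\prod_j\chi(x_j).$$

*If $F$ is a probability density in some group of its variables, so is $F^\sharp$.*

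*Proof.* Put $E(N)=e^{-N}+\tau_F(N)$. Choose weights $w_N\propto E(\lfloor N/2\rfloor)^{1/(2r)}$, $N\ge1$, that sum to one. Let $\Phi_N\ge0$ be the Fejér kernel, with coefficients $(1-|k|/N)_+$. For an integer $L\ge2$ set

$$\chi=(1-L^{-1})\Phi_L+L^{-1}\sum_{N\ge1}w_N\Phi_N.$$

This is a probability density in $G^\sigma$, and it is positive because $\Phi_1=1$.

If $|k|\le L/2$, then $\chi_k\ge1/4$. Otherwise $\chi_k\ge w_{2|k|}/(2L)\ge w_{2|k|}/(4|k|)$. In both cases $\chi_k\ge C^{-1}E(|k|)^{1/(2r)}/(1+|k|)$, with $C$ independent of $L$. Define $F^\sharp_k=F_k/\prod_{j\le r}\chi_{k_j}$. Since $|F_k|\le E(|k|)$,

$$|F_k^\sharp|\le C^r(1+|k|)^rE(|k|)^{1/2}.$$

Thus $F^\sharp\in G^\sigma$. As $L\to\infty$, each $\chi_k$ tends to $1$, so $F^\sharp\to F$ uniformly by dominated convergence. Hence $F^\sharp>0$ for large $L$.

Finally, integrating to one in a group of variables means that $F_0=1$ and that certain other coefficients vanish. The division preserves both properties. ∎

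### A1.3 FACTORIZATIONS

A *factorization* consists of positive conditional densities $\alpha(c\mid u)$, $p_i(z_i'\mid z,c)$ and $\beta(u'\mid c)$, where $u,u'$ lie in an auxiliary torus. Its *core* is

$$T(z',u'\mid z,u)=\int\alpha(c\mid u)\prod_{i=1}^np_i(z_i'\mid z,c)\,\beta(u'\mid c)\,dc.\tag{3}$$

Draw $\mathbf c_t\sim\alpha(\cdot\mid\mathbf u_{t-1})$, then $\mathbf z_t$ from the $p_i$, and then $\mathbf u_t\sim\beta(\cdot\mid\mathbf c_t)$. The pair $(\mathbf z_t,\mathbf c_t)$ follows the model with $Q(c,c')=\int\beta(u\mid c)\alpha(c'\mid u)\,du$. The pair $(\mathbf z_t,\mathbf u_t)$ is a Markov chain with transition density $T$. Therefore **the stationary law of $(\mathbf z_t)$ depends only on the core.**

Every model of type $(d,\sigma)$ has a factorization in $G^\sigma$. Indeed, apply Lemma 1 to the first argument of $Q$, and take $\beta(u\mid c)=\chi(c-u)$ and $\alpha(c'\mid u)=Q^\sharp(u,c')$.

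## A2 PROOF OF THE COMPRESSION THEOREM

Take a factorization of the given model. Put $q=n+1$ and rename $\alpha,p_1,\dots,p_n,\beta$ as $a_0,a_1,\dots,a_q$. We call $(u,z,z',u')$ the *outer* variables.

Let $V_j$ be the space of real polynomials in the outer variables on which $a_j$ is allowed to depend. For $j\ge1$, an element of $V_j$ is *normalized* if it integrates to one in its output variable, which is $z_j'$ or $u'$.

The next lemma adds finitely many signed products to a core, while changing each factor only slightly.

**Lemma 2.** *Let $N\ge1$ and $0<\delta\le1$. For $j=0,\dots,q$, let $b_j$ be a $V_j$-valued polynomial of degree at most $N$ in $s\in\mathbb T^{\hat d}$. Let $f_{\nu j}\in V_j$, where $\nu$ takes at most $N^{\hat d}$ values. Suppose that $\|f_{\nu0}\|\le B\delta^{q+1}$ and that, for $j\ge1$, the functions $b_j$ and $f_{\nu j}$ are normalized and bounded by $B$.*

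*Then there are $V_j$-valued polynomials $b_j'$ of degree at most $C_qN$ in $s$, normalized for $j\ge1$, such that*

$$\int\prod_jb_j'\,ds=\int\prod_jb_j\,ds+\sum_\nu\prod_jf_{\nu j},\qquad \|b_j'-b_j\|\le CB\delta N^{2\hat d}.$$

*The constants depend only on $q$ and $\hat d$. The outer degrees of the $b_j'$ do not exceed those of the given functions.*

*Proof.* Assign to the indices $\nu$ distinct points $s_\nu$ of the grid $\frac{2\pi}{2N+1}\mathbb Z^{\hat d}$. The polynomials $\ell_\nu=(2N+1)^{-\hat d}D_N(\cdot-s_\nu)$ are bounded by one. Each equals one at $s_\nu$ and vanishes at the other grid points. Put

$$v_0=\sum_\nu f_{\nu0}\,D_{qN}(\cdot-s_\nu),\qquad v_j=\sum_\nu\big(f_{\nu j}-b_j(s_\nu)\big)\ell_\nu\quad(j\ge1).$$

With $\omega=(2q+1)N$ and $\theta_j=3^j\omega s_1$, define

$$b_0'=b_0+v_0\prod_{j=1}^q\big(1+2\delta^{-1}\cos\theta_j\big),\qquad b_j'=b_j+\delta v_j\cos\theta_j\quad(j\ge1).$$

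The bounds on degrees and norms follow directly. Normalization is preserved because $v_j$ integrates to zero in its output variable.

The product $\prod_jb_j'$ is a sum of terms $H(s)e^{\mathrm i\sum m_j\theta_j}$ with $|m_j|\le2$ and $\deg H\le2qN<\omega$. The integer $\sum m_j3^j$ vanishes only if every $m_j$ does. Hence only the term with all $m_j=0$ has a nonzero integral, and we may average over the $\theta_j$ as if they were independent variables.

The average of $(1+2\delta^{-1}\cos\theta)(b+\delta v\cos\theta)$ is $b+v$. Therefore

$$\int\prod_jb_j'\,ds=\int\prod_jb_j\,ds+\int v_0\prod_{j\ge1}(b_j+v_j)\,ds.$$

The last product has degree at most $qN$, so integration against $D_{qN}(\cdot-s_\nu)$ evaluates it at $s_\nu$. There $b_j+v_j=f_{\nu j}$. ∎

**Proof of Theorem 2.** Put $E(K)=e^{-K}+\max_j\tau_{a_j}(K)$ and $B=2+\max_j\tau_{a_j}(0)$. Let $a_j^K=\Pi_Ka_j$, truncated in all variables. It is normalized for $j\ge1$, and $\|a_j^K-a_j\|\le E(K)$. The cores $T^K=\int\prod_ja_j^K\,dc$ converge uniformly to $T$.

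Fix an integer $\Lambda\ge\max(2,C_q)$ and a large integer $C_0$ that depends only on $\Lambda,q,d$. For a large integer $K_0$, set

$$K_\ell=\Lambda^{\hat d\ell}K_0,\qquad N_\ell=\Lambda^{d\ell}C_0K_0^d.$$

Since $1\le\hat d\le d$, we have

$$N_{\ell+1}\ge C_qN_\ell,\qquad K_\ell\le N_\ell\le C_0K_\ell^d\le N_\ell^{\hat d}.\tag{4}$$

We construct polynomials $b_j^{\ell}$ of degree at most $N_\ell$ in $s$ and at most $K_\ell$ in the outer variables. They will be normalized for $j\ge1$ and satisfy $\int\prod_jb_j^\ell\,ds=T^{K_\ell}$.

*Initial step.* Put $M=(q+1)K_0+1$. Obtain $b_j^0$ from $a_j^{K_0}$ by substituting

$$c=(s_1,Ms_1,\dots,M^{d-1}s_1).$$

The product $\prod_ja_j^{K_0}$ has degree less than $M$ in $c$, and $\sum_ik_iM^{i-1}\ne0$ whenever $0<|k|<M$. The substitution therefore preserves the integral of the product. The degree in $s$ is at most $dK_0M^{d-1}\le N_0$. Moreover, $\min a_j-E(K_0)\le b_j^0\le B-2$.

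*Inductive step.* Write $K=K_\ell$ and $K'=K_{\ell+1}$. Telescoping gives

$$T^{K'}-T^K=\sum_{i=0}^q\int\prod_{j<i}a_j^{K'}\,\big(a_i^{K'}-a_i^K\big)\prod_{j>i}a_j^K\,dc.$$

Each integral equals the average of its integrand over a regular grid of $((q+1)K'+1)^d$ values of $c$.

Write $a_i^{K'}-a_i^K=E(K)\Delta_i$, where $\|\Delta_i\|\le1$. For $i\ge1$, the function $\Delta_i=(1+\Delta_i)-1$ is a difference of two normalized functions. Move the signs, the grid weights and the scalar $E(K)$ into the factor with index $0$. The increment becomes a sum of at most

$$2(q+1)\big((q+1)K'+1\big)^d\le C_0K^d\le N_\ell^{\hat d}$$

products of the form required in Lemma 2, with $\delta=E(K)^{1/(q+1)}$.

As long as $\|b_j^\ell\|\le B$, that lemma yields $b_j^{\ell+1}$ with

$$\|b_j^{\ell+1}-b_j^\ell\|\le\varepsilon_\ell:=C\,E(K_\ell)^{1/(q+1)}K_\ell^{2d\hat d}.\tag{5}$$

By (4), the constant $C$ is independent of $\ell$ and $K_0$. Since $E$ is $\sigma$-small, $\sum_\ell\varepsilon_\ell\to0$ as $K_0\to\infty$. For large $K_0$ the induction therefore continues indefinitely, and $b_j^\ell$ converges uniformly to a strictly positive function $\hat a_j$.

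*The limit.* The functions $\hat a_1,\dots,\hat a_q$ are normalized and depend only on the permitted variables, and $\int\prod_j\hat a_j\,ds=T$. Integrating this identity over $(z',u')$ gives $\int\hat a_0\,ds=1$. We have thus obtained a factorization on $\mathbb T^{\hat d}$ with the same core.

It remains to check its regularity. Let $r$ be the total number of variables. For $N_\ell<N\le N_{\ell+1}$,

$$\tau_{\hat a_j}(N)\le\sum_{m\ge\ell}(2N_{m+1}+1)^r\varepsilon_m.$$

With $K_0$ now fixed, $N_m$ is a constant multiple of $K_m^{d/\hat d}$. If $\sigma<\infty$, the right side is $O(\exp(-\gamma K_\ell^{1/\sigma}))$ for some $\gamma>0$, which is $O(\exp(-\gamma'N^{\hat d/(\sigma d)}))$. If $\sigma=\infty$, it decays faster than every power of $N$. Hence $\hat a_j\in G^{\sigma d/\hat d}$, and the same holds for the resulting transition density $\hat Q$. ∎

## A3 PROOF OF THE UNIVERSALITY THEOREM

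The chain $(h(\mathbf z_t),\mathbf w_t)$ satisfies the same hypotheses, so we may assume that $h$ is the identity. Write $y=(z,w)$, and let $P(y,y')$ be the transition density. Lemma 1 gives

$$P(y,y')=\int\chi(y-u)P^\sharp(u,y')\,du.$$

The chain can therefore be simulated by alternating $\mathbf u_t\sim\chi(\mathbf y_t-\cdot)$ and $\mathbf y_{t+1}\sim P^\sharp(\mathbf u_t,\cdot)$. The pair $(\mathbf z_t,\mathbf u_t)$ is then Markov, with the smooth positive transition density

$$T(z',u'\mid u)=\int P^\sharp\big(u,(z',w')\big)\,\chi\big((z',w')-u'\big)\,dw'.$$

Apply Lemma 1 again, now in $(z',u')$. Writing $c=(c_1,\dots,c_n,\bar c)$, we obtain

$$T(z',u'\mid u)=\int T^\sharp(c\mid u)\prod_{i=1}^n\tilde\chi(z_i'-c_i)\;\tilde\chi(u'-\bar c)\,dc.$$

This has the form (3), with no dependence on $z$. It defines a model of type $(2n+k,\infty)$ that respects the empty graph and generates the law of $(\mathbf z_t)$. Theorem 2 with $\hat d=1$ completes the proof. ∎

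## A4 PROOF OF THE IDENTIFIABILITY THRESHOLD

### A4.1 EXISTENCE OF REPRESENTATIONS

**Lemma 3.** *Every analytic model with $n\ge2$ and $d$ factors has a representation of type $(d+1,1)$ whose map $h$ is (2).*

*Proof.* In the coordinates $y=h(z)$, the conditional density of $y'$ given $(y,c)$ is

$$F(y_1',y_2'\mid y,c)\prod_{i\ge3}p_i\big(y_i'\mid h^{-1}(y),c\big),$$

where $F$ is positive and analytic. By Lemma 1, $F=\int F^\sharp(y_1',v\mid y,c)\chi(y_2'-v)\,dv$. Let $m(v\mid y,c)=\int F^\sharp\,dy_1'$.

The primitive of $m$ in $v$ that vanishes at $0$ defines an analytic diffeomorphism of $\mathbb T$, depending analytically on $(y,c)$. Its inverse $V=V(c_0,y,c)$ is jointly analytic and maps a uniform variable $c_0$ to the density $m$. Put

$$\hat p_1=\frac{F^\sharp(y_1',V\mid y,c)}{m(V\mid y,c)},\qquad \hat p_2=\chi(y_2'-V).$$

These are positive analytic conditional densities with $\int\hat p_1\hat p_2\,dc_0=F$. Append to $\mathbf c_t$ an independent i.i.d. uniform sequence $c_{0t}$, and keep the remaining mechanisms. ∎

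If $\hat\sigma\hat d\ge d+1$ and $\hat d\le d+1$, compress this model by Theorem 2. If $\hat d>d+1$, append unused uniform factors. This proves part 3.

In part 2 we necessarily have $\hat d\le d$, and Theorem 2 supplies a representation with $h$ equal to the identity. It remains to prove the lower bounds on capacity.

### A4.2 A GENERIC FOCUSING PROPERTY

Let $\rho(w,z)$ be the joint density of $(\mathbf z_{t-2},\mathbf z_{t-1},\mathbf z_t)$ at $(w,0,z)$. Let $I=(i_0,\dots,i_d)$ be a list of distinct indices, and let $y_0\in\pi\mathbb Q$. Distances on tori are taken in the maximum norm.

A model *focuses at $(I,y_0,m)$* if the following holds. For each $y=(y_0,y_1,\dots,y_d)$ with $y_1,\dots,y_d\in\frac{2\pi}m\mathbb Z$, there is a function $\lambda_y$ with $\|\lambda_y\|\le\exp(m\log^5m)$ such that $\phi_y(z)=\int\lambda_y(w)\rho(w,z)\,dw$ satisfies

$$|\phi_y(z)|>1\ \text{ if }z_I=y,\qquad|\phi_y(z)|<m^{-d-2}\ \text{ if }\operatorname{dist}(z_I,y)\ge\frac1{m\log m}.\tag{6}$$

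**Lemma 4.** *A generic model in $\mathcal A$ focuses, for every $(I,y_0)$, at infinitely many $m$.*

*Proof.* By Doeblin's contraction, stationary densities depend continuously, in the supremum norm, on positive transition densities. The same is then true of $\rho$. The inequalities in (6) are strict and are imposed on compact sets, so focusing at $(I,y_0,m)$ is an open condition.

There are countably many pairs $(I,y_0)$, and polynomial models are dense. It therefore suffices to approximate a polynomial model $(Q^0,p_i^0)$, of degree at most $R_0$, by models that focus at $(I,y_0,m)$ as $m\to\infty$.

Put $\epsilon=\exp(-m\log^4m)$. Each perturbation below is $\epsilon$ times a polynomial of degree $O(m\log^3m)$ and size $m^{O(1)}$, with mean zero in the output variable. For large $m$ the perturbed model thus lies in $\mathcal A$, and it converges to $(Q^0,p^0_i)$.

*Step 1: storing peaks in the change factors.* With $L=\lceil m\log^2m\rceil$ and $r=\lceil\log m\rceil$, let

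$$\psi(x)=\cos(rLx)\left(\frac{\sin(Lx/2)}{L\sin(x/2)}\right)^{2r}.$$

The second factor is a polynomial of degree $r(L-1)$, so $\psi$ has mean zero. Also $\psi(0)=1$ and $|\psi|\le1$. For $1/(m\log m)\le|x|\le\pi$ we have $|\psi(x)|\le(\pi/\log m)^{2r}$, which decays faster than every power of $m$.

Put $S=nR_0+1$ and define

$$\tilde p_{i_0}=p_{i_0}^0+\epsilon\,\psi(z_{i_0}'-y_0)\cos(Sc_1),$$

$$\tilde p_{i_k}=p_{i_k}^0+\epsilon\sum_{j=1}^m\psi\Big(z_{i_k}'-\frac{2\pi j}m\Big)\cos(3Sjc_k)\qquad(1\le k\le d).$$

For $i\notin I$, let $\tilde p_i=p_i^0$. Given $y_k=2\pi j_k/m$ with $1\le j_k\le m$, put $\nu_y=S(3j_1+1,3j_2,\dots,3j_d)$.

Products of unperturbed mechanisms have degree less than $S$. The frequency $\nu_y$ in $c$ can therefore arise in $\prod_i\tilde p_i(z_i\mid0,c)$ only by using all $d+1$ perturbations, and in only one way. Its coefficient is

$$(\epsilon/2)^{d+1}\,W(z)\prod_{k=0}^d\psi(z_{i_k}-y_k),\qquad W(z)=\int\prod_{i\notin I}p_i^0(z_i\mid0,c)\,dc.\tag{7}$$

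The function $W$ is positive and does not depend on $m$.

*Step 2: giving the past access to these coefficients.* Choose an integer $R=O(m\log^3m)$ that bounds $R_0$, the degrees of the $\tilde p_i$, and all $|\nu_y|$. Put $R'=(n+2)R$ and $N=5R'$.

Number the variables so that $1,\dots,d$ have children, and choose one child for each. Let $\mathcal C$ be the set of chosen children. For $i\in\mathcal C$, let $A_i$ be the set of those $k\le d$ that chose $i$. The sets $A_i$ partition $\{1,\dots,d\}$. Define

$$p_i(z_i'\mid w,c)=\tilde p_i+\epsilon\cos(z_i')\prod_{k\in A_i}\cos\big(N(w_k+c_k)\big)D_{R'}(c_k-w_k)\qquad(i\in\mathcal C),$$

$$Q(c,c')=Q^0(c,c')+\epsilon\big(D_R(c'-c)-1\big)\prod_{k=1}^d\cos(Nc_k).$$

For $i\notin\mathcal C$, let $p_i=\tilde p_i$. This model respects the graph.

The new perturbations do not alter the coefficient (7). A term of $\prod_ip_i(z_i\mid0,c)$ that uses one of them has, in some coordinate $c_k$, a frequency of modulus at least $N-R'-nR>R$.

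*Step 3: reading the coefficients.* Let $p_\infty(w,c)$ be the stationary density of $(\mathbf z_{t-1},\mathbf c_t)$. The functions $p_i$ and $Q$ have degree at most $R$ in their output variables. By stationarity, $p_\infty$ also has degree at most $R$, and it is bounded below uniformly in $m$. We have

$$\rho(w,z)=\int\mu(w,c')\prod_ip_i(z_i\mid0,c')\,dc',$$

where

$$\mu(w,c')=\int p_\infty(w,c)\prod_ip_i(0\mid w,c)\,Q(c,c')\,dc.$$

Put $U(w,c)=p_\infty(w,c)\prod_{i\notin\mathcal C}p_i(0\mid w,c)$. It has degree at most $(n+1)R$ and is bounded below uniformly in $m$. Write $\bar w=(w_1,\dots,w_d)$ and $e_N(c)=e^{\mathrm iN(c_1+\dots+c_d)}$.

Let $\mathcal P$ project onto the frequencies $k$ in $w$ with $k_1,\dots,k_d>N/2$ and $|k|<3N/2$. A term of $\mu$ survives this projection only if it uses the Step 2 perturbation of every $p_i$ with $i\in\mathcal C$. Hence

$$\mathcal P\mu=\epsilon^{|\mathcal C|}2^{-d}e_N(\bar w)\int U(w,c)\,e_N(c)\,D_{R'}(c-\bar w)\,Q(c,c')\,dc.$$

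Apart from $e_N(c)$ and the cosines $\cos(Nc_k)$ in $Q$, the factors of the integrand have total degree at most $2R'<N$ in $c$. Thus $Q^0$ contributes nothing, and $e_N(c)\prod_k\cos(Nc_k)$ contributes only its mean $2^{-d}$. The function $U(w,c)(D_R(c'-c)-1)$ has degree at most $R'$ in $c$, so the kernel $D_{R'}$ evaluates it at $c=\bar w$. This gives

$$\mathcal P\mu(w,c')=\epsilon^{|\mathcal C|+1}4^{-d}\,e_N(\bar w)\,U(w,\bar w)\big(D_R(c'-\bar w)-1\big).$$

Multiply by $e^{-\mathrm i\nu_y\cdot\bar w}/\big(e_N(\bar w)U(w,\bar w)\big)$ and integrate over $w$. Since $0<|\nu_y|\le R$, the result is $\epsilon^{|\mathcal C|+1}4^{-d}e^{-\mathrm i\nu_y\cdot c'}$.

The operator $\mathcal P$ is convolution with a kernel of size $m^{O(1)}$. By transposing it, we find $\lambda$ with

$$\int\lambda(w)\mu(w,c')\,dw=e^{-\mathrm i\nu_y\cdot c'},\qquad\|\lambda\|\le\epsilon^{-d-1}m^{O(1)}.$$

Then $\int\lambda(w)\rho(w,z)\,dw$ equals (7). For large $m$, the function $\lambda_y=2(2/\epsilon)^{d+1}\lambda/\min W$ satisfies (6) and the required norm bound. ∎

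### A4.3 LOWER BOUNDS ON CAPACITY

Fix a model with the property in Lemma 4, and a representation of type $(\hat d,\hat\sigma)$ with $\hat\sigma<\infty$. Let $Z=h^{-1}$. For an index $j$, write $\hat z=(\xi,\zeta)$, where $\xi=\hat z_j$ and $\zeta$ collects the other coordinates.

**Lemma 5.** *Suppose that the model focuses at $(I,y_0,m)$. Suppose also that there are $r\le m^{d+1}$ triples $(y^\ell,\xi^\ell,\zeta^\ell)$, with each $y^\ell$ a grid point as in (6), such that*

$$Z_I(\xi^\ell,\zeta^\ell)=y^\ell,\qquad\operatorname{dist}\big(Z_I(\xi^\ell,\zeta^{\ell'}),y^\ell\big)\ge\frac1{m\log m}\quad(\ell\ne\ell').$$

*Then $r\le m^{\hat\sigma\hat d+o(1)}$ as $m\to\infty$.*

*Proof.* Express $\rho$ through the fitted model, with $J=|\det Dh|$. Both expressions for $\rho$ are continuous, so they agree everywhere. Given $\hat{\mathbf z}_{t-1}=h(0)$ and $\hat{\mathbf c}_t=s$, the coordinates of $\hat{\mathbf z}_t$ are independent of each other and of $\hat{\mathbf z}_{t-2}$. Therefore

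$$\frac{\phi_y(Z(\xi,\zeta))}{J(Z(\xi,\zeta))}=\int\Gamma_{y,\xi}(s)\,H_\zeta(s)\,ds,\qquad H_\zeta(s)=\prod_{i\ne j}\hat p_i(\zeta_i\mid h(0),s).\tag{8}$$

Here $\Gamma_{y,\xi}$ collects the factor $\hat p_j(\xi\mid h(0),s)$ and the integral of $\lambda_y$ against a bounded density. In particular, $\|\Gamma_{y,\xi}\|\le C\exp(m\log^5m)$.

Form the $r\times r$ matrix whose $(\ell,\ell')$ entry is (8) evaluated at $(y^\ell,\xi^\ell,\zeta^{\ell'})$. By (6), its diagonal entries are bounded away from zero and its other entries are $O(m^{-d-2})$.

Replace $H_\zeta$ by $\Pi_NH_\zeta$, with $N=\lceil(m\log^6m)^{\hat\sigma}\rceil$. The Gevrey bound is uniform in $\zeta$, so each entry changes by

$$O\big(\exp(m\log^5m-\gamma m\log^6m)\big)=o(m^{-d-2}).$$

For large $m$ the new matrix is strictly diagonally dominant, and hence has rank $r$. It also factors through the polynomials of degree at most $N$ on $\mathbb T^{\hat d}$. Thus $r\le(2N+1)^{\hat d}=m^{\hat\sigma\hat d+o(1)}$. ∎

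**Proof of part 1.** Fix any $j$ and any point $(\xi^*,\zeta^*)$. The matrix $D_\zeta Z$ has rank $n-1\ge d+1$, so we can choose $I$ such that $D_\zeta Z_I$ has rank $d+1$ at this point. After moving the point slightly, we may assume that $y_0:=Z_{i_0}(\xi^*,\zeta^*)$ lies in $\pi\mathbb Q$.

The implicit function theorem gives a continuous map $\zeta(\xi,y)$ with

$$Z_I\big(\xi,\zeta(\xi,y)\big)=y.$$

It is defined for $y=(y_0,y_1,\dots,y_d)$ with $(\xi,y_1,\dots,y_d)$ in a small box, and it takes the value $\zeta^*$ at the center of the box.

Keep $\xi=\xi^*$ and let $(y_1,\dots,y_d)$ run through the grid points of the box. For a constant $\gamma>0$, this gives at least $\gamma m^d$ triples that satisfy Lemma 5. Letting $m\to\infty$ along the focusing values yields $\hat\sigma\hat d\ge d$. ∎

**Proof of part 2.** Suppose first that every row of $DZ$ has exactly one nonzero entry at every point. The positions of these entries are locally constant, hence constant, and they form a permutation because $DZ$ is invertible. Then $h$ is component-wise.

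An entangled representation therefore has a point and indices $i_0,j$ at which

$$\partial_\xi Z_{i_0}\ne0\qquad\text{and}\qquad\nabla_\zeta Z_{i_0}\ne0.$$

Extend row $i_0$ of $D_\zeta Z$ to $d+1$ independent rows $I$, and construct $y_0$ and $\zeta(\xi,y)$ as in part 1. Shrink the box so that $|\partial_\xi Z_{i_0}|\ge\gamma'>0$ on a product neighborhood that contains all the points used.

Now let $(\xi,y_1,\dots,y_d)$ run through all points of $\frac{2\pi}m\mathbb Z^{d+1}$ in the box. This gives at least $\gamma m^{d+1}$ triples. Consider two distinct ones, $(y,\xi,\zeta)$ and $(y',\xi',\zeta')$.

- If $\xi=\xi'$, then $Z_I(\xi,\zeta')=y'$, which is at distance at least $2\pi/m$ from $y$.
- If $\xi\ne\xi'$, then
$$|Z_{i_0}(\xi,\zeta')-y_0|=|Z_{i_0}(\xi,\zeta')-Z_{i_0}(\xi',\zeta')|\ge2\pi\gamma'/m.$$

For large $m$, both bounds exceed $1/(m\log m)$. Lemma 5 now gives $\hat\sigma\hat d\ge d+1$, so no entangled representation has smaller capacity. This completes the proof of Theorem 3. ∎

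## A5 PROOF OF PROPOSITION 1

Each construction can be made to end with Theorem 2, which allows $\hat d=d$, followed at most by appending unused factors. It therefore suffices to modify the initial step in Appendix A2.

Choose an integer $\omega=O(K_0^d)$ that exceeds the sum of the degrees in $s$ of the $b_j^0$. For $k=1,\dots,n$, add to $b_k^0$ the function $\epsilon\cos\Theta_k$, where

$$\epsilon=K_0^{-1/2},\qquad\Theta_k=K_0z_k'+kK_0z_1+3^k\omega s_1.$$

Normalization is preserved, and so is positivity for large $K_0$. The core is unchanged, because any term that uses an added function has nonzero frequency in $s_1$.

After enlarging $C_0$, the induction proceeds as before, with outer degrees at most $nK_\ell$. By (5) and Bernstein's inequality, the sum of all later corrections tends to zero as $K_0\to\infty$, together with its outer derivatives up to order three.

The original functions $b_k^0$ are bounded below, and their outer derivatives up to order three are bounded, uniformly in $K_0$. Consequently, uniformly in all variables,

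$$\partial_{z_1}\partial_{z_k'}\log\hat p_k=-k\epsilon K_0^2\Big(\frac{\cos\Theta_k}{b_k^0}+o(1)\Big),\qquad \partial_{z_1}\partial^2_{z_k'}\log\hat p_k=k\epsilon K_0^3\Big(\frac{\sin\Theta_k}{b_k^0}+o(1)\Big).$$

Fix $(z',s)$ and consider the Gram matrix in $L^2(dz)$ of the $2n$ functions $\cos\Theta_k/b_k^0$ and $\sin\Theta_k/b_k^0$. Integration by parts in $z_1$ shows that its off-diagonal entries are $O(1/K_0)$ and that its diagonal entries are $\frac12\int(b_k^0)^{-2}dz+O(1/K_0)$. Both estimates are uniform in $(z',s)$.

For large $K_0$, the first components of the $2n$ vector functions in (V) are therefore linearly independent at every $(z',s)$. ∎
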